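Claude

*Autonomous unpublished manuscript*

# A DIRECT CONVERGENCE PROOF FOR LEAST SQUARES POLICY EVALUATION WITH A CONSTANT STEPSIZE

**Abstract**

We consider the $\lambda$-least squares policy evaluation method for a finite, irreducible, aperiodic Markov chain, with discount factor $\alpha\in(0,1)$ and linearly independent features. Bertsekas, Borkar, and Nedić [BBN03] proved that the method converges with probability 1 for a range of constant stepsizes that contains 1. We give a short proof of their theorem that works directly with the least squares problem defining the method. Stability follows from the triangle inequality along the simulated trajectory, and the only probabilistic result we quote is the strong law of large numbers for finite Markov chains. By sharpening one inequality, we also obtain convergence for all stepsizes in $\big(0,\,2(1+\alpha\lambda)/(1+\alpha)\big)$. This interval is larger than the original one when $0<\lambda<1$, and no larger upper bound depending only on $\alpha$ and $\lambda$ is valid.

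## 1. INTRODUCTION

In this paper, we revisit the convergence of a simulation-based method for approximating the discounted cost of a Markov chain. The chain has states $1,\ldots,n$ and transition matrix $P=[p_{ij}]$. A transition from $i$ to $j$ costs $g(i,j)$, and the discount factor is $\alpha\in(0,1)$. The cost-to-go from state $i$ is approximated by $\phi(i)'r$, where $\phi(i)\in\Re^s$ is a given feature vector, $r\in\Re^s$ is a vector of weights, and a prime indicates a transpose.

We work throughout under the two assumptions of [BBN03]:

(a) For all $i$ and $j$, the entry $(P^t)_{ij}$ converges as $t\to\infty$ to a number $\pi(j)>0$.

(b) The $n\times s$ matrix $\Phi$ with rows $\phi(1)',\ldots,\phi(n)'$ has rank $s$.

The $\lambda$-least squares policy evaluation method ($\lambda$-LSPE) goes back to Bertsekas and Ioffe [BeI96], and was analyzed for a diminishing stepsize by Nedić and Bertsekas [NeB03]. It uses a parameter $\lambda\in[0,1]$, a single trajectory $(i_0,i_1,\ldots)$ of the chain, and the temporal differences

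$$d(i,j;r)=g(i,j)+\alpha\phi(j)'r-\phi(i)'r.$$

Given $r_t$, it selects

$$\tilde r_t\in\arg\min_r\sum_{m=0}^t\left(\phi(i_m)'(r-r_t)-\sum_{k=m}^t(\alpha\lambda)^{k-m}d(i_k,i_{k+1};r_t)\right)^2,\tag{1.1}$$

and, with a stepsize $\gamma>0$, it sets

$$r_{t+1}=r_t+\gamma(\tilde r_t-r_t).\tag{1.2}$$

We allow any distribution of $i_0$, any $r_0$, and any choice of minimizer in Eq. (1.1).

The method aims at the system $Ar+b=0$ of Tsitsiklis and Van Roy [TsV97], in which

$$A=\Phi'D(\alpha P-I)\sum_{l=0}^\infty(\alpha\lambda P)^l\Phi,\qquad b=\Phi'D\sum_{l=0}^\infty(\alpha\lambda P)^l\bar g.\tag{1.3}$$

Here $D=\mathrm{diag}\big(\pi(1),\ldots,\pi(n)\big)$ and $\bar g(i)=\sum_jp_{ij}g(i,j)$. The main theorem of Bertsekas, Borkar, and Nedić ([BBN03], Prop. 3.1) states that $r_t\to-A^{-1}b$ with probability 1 whenever

$$0<\gamma<\frac{2-2\alpha\lambda}{1+\alpha-2\alpha\lambda}.\tag{1.4}$$

Their proof treats $\lambda$-LSPE as a perturbation of a deterministic matrix iteration, as do the later accounts of Yu and Bertsekas [YuB09] and Bertsekas [Ber12]. One must then show that the random matrices of the method converge, for which [BBN03] relies on [NeB03]. One must also show that the limiting iteration is stable, which rests on the weighted-norm inequality for $P$ of [TsV97].

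We do not form the limiting iteration. Our starting point is that the error in $r_t$ enters the targets of the fit (1.1) through shifts in time, and *shifting a finite sequence, with zero padding, cannot increase its Euclidean norm*. This gives a contraction estimate on every trajectory, up to one boundary term. Probability is then needed only for the frequencies of the states and for the average of the temporal differences at the solution.

The closest precedent for this idea is the pathwise analysis of the noniterative LSTD method by Lazaric, Ghavamzadeh, and Munos [LGM10], who use the same property of the shift for $\lambda=0$. We apply it for all $\lambda$, to an iteration whose sample changes at every step. To our knowledge, the resulting proof and the stepsize range of Section 4 are new.

Section 2 contains two short lemmas, and Section 3 deduces the theorem of [BBN03] from them, including the invertibility of $A$. These two sections are the entire proof. In Section 4, we enlarge the range (1.4) and show that the new upper bound cannot be increased. In Section 5, we compare the argument with earlier ones.

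## 2. PRELIMINARY ANALYSIS

We write $\|\cdot\|$ for the Euclidean norm, adopt the convention $0^0=1$, and abbreviate

$$\phi_m=\phi(i_m),\qquad\beta=\alpha\lambda,\qquad\rho=\frac{\alpha-\beta}{1-\beta}\in[0,1).$$

The first lemma concerns arbitrary real numbers.

**Lemma 2.1:** Given scalars $x_0,\ldots,x_{t+1}$, let

$$y_m=x_m+\sum_{k=m}^t\beta^{k-m}(\alpha x_{k+1}-x_k),\qquad m=0,\ldots,t.\tag{2.1}$$

Then the vectors $x=(x_0,\ldots,x_t)$ and $y=(y_0,\ldots,y_t)$ satisfy

$$\|y\|\le\rho\|x\|+\frac{|x_{t+1}|}{1-\beta}.$$

**Proof:** We have $y_t=\alpha x_{t+1}$. For $m<t$, separating the term $k=m$ in Eq. (2.1) gives $y_m=\alpha x_{m+1}+\beta(y_{m+1}-x_{m+1})$. Thus

$$y=(\alpha-\beta)(x_1,\ldots,x_t,0)+\beta(y_1,\ldots,y_t,0)+(0,\ldots,0,\alpha x_{t+1}).$$

By the triangle inequality, $\|y\|\le(\alpha-\beta)\|x\|+\beta\|y\|+|x_{t+1}|$, which rearranges to the result. **Q.E.D.**

We will use the strong law for Markov chains in the following form (Norris [Nor97], Theorem 1.10.2). *In a finite irreducible chain with any initial distribution, the fraction of time spent in each state converges with probability 1 to the invariant probability of that state.*

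Let $\pi_t(i)$ be the fraction of $i_0,\ldots,i_t$ that equal $i$, and let

$$h_t(r)=\frac1{t+1}\sum_{m=0}^t\phi_m\sum_{k=m}^t\beta^{k-m}d(i_k,i_{k+1};r).$$

**Lemma 2.2:** For each fixed $r$, we have with probability 1 that $\pi_t\to\pi$ and $h_t(r)\to Ar+b$.

**Proof:** By Assumption (a), the chain is irreducible with invariant distribution $\pi$, so the first limit is the strong law. For the second, group the terms by the lag $l=k-m$:

$$h_t(r)=\sum_{l=0}^\infty\beta^l\left[\frac1{t+1}\sum_{m=0}^{t-l}\phi_m\,d(i_{m+l},i_{m+l+1};r)\right],$$

where the inner sum is 0 if $l>t$. For each $l$, the blocks $(i_m,\ldots,i_{m+l+1})$ form an irreducible chain on the finite set of paths $(j_0,\ldots,j_{l+1})$ whose transitions have positive probability. Its invariant probabilities are $\pi(j_0)p_{j_0j_1}\cdots p_{j_lj_{l+1}}$. Hence, with probability 1, for every $l$ the bracket converges to

$$\Phi'DP^l\big(\bar g+(\alpha P-I)\Phi r\big).$$

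The brackets are bounded uniformly in $t$ and $l$, and $\sum_l\beta^l<\infty$, so we may take the limit term by term. By Eq. (1.3), the resulting sum is $Ar+b$. **Q.E.D.**

## 3. CONVERGENCE ANALYSIS

For $v\in\Re^s$, define

$$\|v\|_t^2=\frac1{t+1}\sum_{m=0}^t(\phi_m'v)^2=\sum_{i=1}^n\pi_t(i)\big(\phi(i)'v\big)^2,\qquad\|v\|_\pi^2=\sum_{i=1}^n\pi(i)\big(\phi(i)'v\big)^2.$$

By Assumptions (a) and (b), $\|\cdot\|_\pi$ is a norm, so there is a constant $C$ such that $\|v\|\le C\|v\|_\pi$ and $|\phi(i)'v|\le C\|v\|_\pi$ for all $v$ and $i$. With $\epsilon_t=\max_i|\pi_t(i)/\pi(i)-1|$, we also have

$$(1-\epsilon_t)\|v\|_\pi^2\le\|v\|_t^2\le(1+\epsilon_t)\|v\|_\pi^2.\tag{3.1}$$

**Proposition 3.1** ([BBN03]): Let Assumptions (a) and (b) hold, let $\lambda\in[0,1]$, and let $\gamma$ satisfy Eq. (1.4). Then $A$ is invertible, and the iterates of $\lambda$-LSPE converge to $-A^{-1}b$ with probability 1.

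**Proof:** The upper bound in Eq. (1.4) equals $2/(1+\rho)$, so

$$q=|1-\gamma|+\gamma\rho<1.$$

Let $r^*$ be any solution of $Ar+b=0$ (existence is settled at the end), and let $e_t=r_t-r^*$. By Lemma 2.2, it suffices to show that $e_t\to0$ on every trajectory for which $\epsilon_t\to0$ and $h_t(r^*)\to0$.

Setting the gradient in Eq. (1.1) to zero and using Eq. (1.2), we obtain

$$\frac1{t+1}\sum_{m=0}^t\phi_m\phi_m'(r_{t+1}-r_t)=\gamma h_t(r_t).\tag{3.2}$$

Fix $t$, put $x_m=\phi_m'e_t$ for $m=0,\ldots,t+1$, and define $y$ by Eq. (2.1). Since

$$d(i_k,i_{k+1};r_t)=d(i_k,i_{k+1};r^*)+\alpha x_{k+1}-x_k,$$

Eq. (3.2) becomes

$$\frac1{t+1}\sum_{m=0}^t\phi_m\phi_m'e_{t+1}=\frac1{t+1}\sum_{m=0}^t\phi_m\big((1-\gamma)x_m+\gamma y_m\big)+\gamma h_t(r^*).\tag{3.3}$$

By Lemma 2.1,

$$\|(1-\gamma)x+\gamma y\|\le q\|x\|+\frac{\gamma|x_{t+1}|}{1-\beta}.\tag{3.4}$$

We multiply Eq. (3.3) by $e_{t+1}'$, and apply the Cauchy-Schwarz inequality and Eq. (3.4):

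$$\|e_{t+1}\|_t^2\le\|e_{t+1}\|_t\left(q\|e_t\|_t+\frac{\gamma|\phi_{t+1}'e_t|}{(1-\beta)\sqrt{t+1}}\right)+\gamma\|e_{t+1}\|\,\|h_t(r^*)\|.$$

Using Eq. (3.1) and dividing by $\|e_{t+1}\|_\pi$, we get

$$(1-\epsilon_t)\|e_{t+1}\|_\pi\le(1+\epsilon_t)\left(q+\frac{\gamma C}{(1-\beta)\sqrt{t+1}}\right)\|e_t\|_\pi+\gamma C\|h_t(r^*)\|,\tag{3.5}$$

which also holds trivially if $e_{t+1}=0$. Fix $\bar q\in(q,1)$. For every $\eta>0$, Eq. (3.5) gives $\|e_{t+1}\|_\pi\le\bar q\|e_t\|_\pi+\eta$ for all large $t$, so $\limsup_t\|e_t\|_\pi\le\eta/(1-\bar q)$. Hence $e_t\to0$.

Finally, suppose that $Av=0$. Consider the problem with $g\equiv0$, which has the same $A$ and has $b=0$. For this problem $r^*=v$ is a solution, and $r_t\equiv0$ is a sequence of iterates. By what we have just proved, $v=0$. Thus $A$ is invertible, and for every $g$ the solution $r^*=-A^{-1}b$ exists. **Q.E.D.**

Note that the proof covers the usual safeguards against singularity of $\sum_m\phi_m\phi_m'$. A pseudoinverse selects one of the minimizers in Eq. (1.1), and changes to finitely many iterations are irrelevant because Eq. (3.5) is needed only for large $t$. Adding a fixed matrix $\sigma I$, $\sigma>0$, at every iteration only adds $\sigma C^2\|e_t\|_\pi/(t+1)$ to the right-hand side of Eq. (3.5).

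## 4. THE RANGE OF CONVERGENT STEPSIZES

The restriction (1.4) was used only to obtain Eq. (3.4) with some $q<1$. We now improve that inequality. Let

$$a=\frac{1-\alpha}{1-\beta},\qquad c=\frac{1+\alpha}{1+\beta},\qquad\kappa=\max\big\{|1-\gamma a|,\ |1-\gamma c|\big\}.$$

**Lemma 4.1:** For $x$ and $y$ as in Lemma 2.1, and any $\gamma>0$, Eq. (3.4) holds with $\kappa$ in place of $q$.

**Proof:** The vector $(1-\gamma)x+\gamma y$ is linear in $(x,x_{t+1})$, and the case $x=0$ follows from Lemma 2.1. By the triangle inequality, we may therefore assume that $x_{t+1}=0$. Let $w_m=\sum_{k=m}^t\beta^{k-m}x_k$, with $w_{t+1}=0$, and for $m=0,\ldots,t$ put

$$u_m=\frac{1-\beta}2(w_m+w_{m+1}),\qquad v_m=\frac{1+\beta}2(w_m-w_{m+1}).$$

Then

$$x_m=w_m-\beta w_{m+1}=u_m+v_m,\qquad x_m-y_m=w_m-\alpha w_{m+1}=au_m+cv_m.$$

The inner product of $u$ and $v$ telescopes:

$$u'v=\frac{1-\beta^2}4\sum_{m=0}^t(w_m^2-w_{m+1}^2)=\frac{1-\beta^2}4\,w_0^2\ge0.$$

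It follows that

$$\|(1-\gamma)x+\gamma y\|^2=\|(1-\gamma a)u+(1-\gamma c)v\|^2\le\kappa^2\big(\|u\|^2+2u'v+\|v\|^2\big)=\kappa^2\|x\|^2.$$

**Q.E.D.**

**Proposition 4.1:** Let $\alpha\in(0,1)$, $\lambda\in[0,1]$, and $\bar\gamma=2(1+\alpha\lambda)/(1+\alpha)$.

(i) Under Assumptions (a) and (b), the iterates of $\lambda$-LSPE converge to $-A^{-1}b$ with probability 1 for every $\gamma\in(0,\bar\gamma)$.

(ii) For all but countably many $\gamma>\bar\gamma$, there is a two-state problem satisfying Assumptions (a) and (b), and an initial vector $r_0$, for which $\|r_t\|\to\infty$ with probability 1.

**Proof:** (i) Since $0<a\le1\le c$ and $\bar\gamma=2/c$, we have $\kappa<1$. By Lemma 4.1, the proof of Prop. 3.1 applies with $\kappa$ in place of $q$.

(ii) For $\theta\in(0,1)$, let

$$P=\begin{pmatrix}\theta&1-\theta\\1-\theta&\theta\end{pmatrix},\qquad\Phi=\begin{pmatrix}1\\-1\end{pmatrix},\qquad g\equiv0,\qquad r_0=1.$$

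Then $D=I/2$ and $P\Phi=\mu\Phi$ with $\mu=2\theta-1$. Hence $A=-(1-\alpha\mu)/(1-\beta\mu)$, which tends to $-c$ as $\theta\to0$. Given $\gamma>2/c$, we can thus choose $\theta$ so that $1+\gamma A<-1$.

Since $\phi_m^2=1$ and $g\equiv0$, Eq. (3.2) reads

$$r_{t+1}=\big(1+\gamma h_t(1)\big)r_t.$$

The values of $h_t(1)$, over all $t$ and all finite state sequences, form a countable set that does not depend on $\theta$. If $-1/\gamma$ lies outside this set, no factor $1+\gamma h_t(1)$ vanishes. By Lemma 2.2, the factors converge to $1+\gamma A$ with probability 1, and so $|r_t|\to\infty$. **Q.E.D.**

The bound $\bar\gamma$ exceeds that of Eq. (1.4) by

$$\frac{4\beta(\alpha-\beta)}{(1+\alpha)(1+\alpha-2\beta)},$$

which is positive exactly when $0<\lambda<1$. For $\alpha=0.99$ and $\lambda=0.9$, the bound rises from about 1.05 to about 1.90. We make no claim for $\gamma=\bar\gamma$.

## 5. RELATION WITH EARLIER PROOFS

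The shortest earlier proof that we know replaces the complex eigenvalue analysis of [BBN03] by a contraction argument (see [YuB09] and [Ber12], Ch. 6). Written out in full, it has five steps:

(1) Rewrite the method, using eligibility vectors, as $r_{t+1}=r_t+\gamma B_t^{-1}(A_tr_t+b_t)$.

(2) Prove that $B_t$, $A_t$, and $b_t$, divided by $t+1$, converge with probability 1. This is done in [NeB03], and under more general conditions by Yu [Yu12].

(3) Prove, from Jensen's inequality and the invariance of $\pi$, that $P$ is nonexpansive in the norm weighted by $D$.

(4) Identify the limiting iteration with a projected multistep Bellman iteration, and bound its modulus by combining (3), a series in the powers of $P$, and the nonexpansiveness of the projection.

(5) Show that a vanishing perturbation of this contraction converges to the same limit.

In our proof, step (1) is not needed. Steps (3) and (4) are replaced by the triangle inequality of Lemma 2.1 and the Cauchy-Schwarz inequality, which involve neither $P$ nor $\pi$. Step (2) is reduced to the state frequencies and the single vector $h_t(r^*)$, and is proved in full in Lemma 2.2. Only the scalar recursion that ends step (5) is unchanged. The invertibility of $A$, usually derived from (3) and (4), follows from convergence.

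Several of the devices we use are known. In addition to the shift estimate of [LGM10], the recursion in the proof of Lemma 2.1 is the familiar one for $\lambda$-returns (see Sutton and Barto [SuB18], Ch. 12). Grouping by lags is a form of the truncation of eligibility vectors used in [Yu12] and by Tagorti and Scherrer [TaS14], who also isolate the residual at the solution. Testing the normal equations against the error is standard in least squares theory. Finally, for $x_{t+1}=0$, Lemma 4.1 is an elementary special case of von Neumann's inequality [vN51], applied to the shift and the function $1-\gamma(1-\alpha z)/(1-\beta z)$. None of these works is needed to verify the proofs above.
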